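\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\Real{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Xcal{\mathcal{X}}
\def\Ical{\mathcal{I}}
\def\Ocal{\mathcal{O}}
\def\Reg{\mathrm{Reg}_T}
\def\KL{\mathrm{KL}}
\def\eps{\varepsilon}
\def\defin{\triangleq}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Regret--Violation Frontier for Long-term Constraints,\\ With and Without an Enclosing Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for online convex optimization with long-term constraints are usually given a ball that contains the feasible set. We determine what this knowledge is worth. The learner sees a fixed convex constraint through one value and one subgradient per round, and promises regret $\psi(u)$ against every feasible point $u$. An enclosing set is the case where $\psi$ is infinite outside that set. For every suitably normalized $\psi$ with symmetric convex sublevel sets, we give a formula for the least dimension-free violation compatible with the promise. The formula is sharp up to constants when $\psi$ depends on an $\ell_p$ norm with $1<p\le2$, and up to one logarithm in general. If the radius $r$ of the feasible set is unknown, regret $\Ocal(r^2T^\beta+T^{\max\{\beta,1-\beta\}})$ forces violation $\Omega(T^{1-\beta/2})$. The trade-off of Jenatton, Huang and Archambeau, which can be beaten when a ball is known, is then optimal for every $\beta\in(0,1)$. With a known unit $\ell_p$ ball and regret $\Ocal(\sqrt T)$, the optimal violation is $\Theta(T^{1-1/p}\log^{1/p}T)$. Euclidean parameter-free regret forces almost linear violation, whereas parameter-free regret in the $\ell_1$ norm is attainable with violation $\Ocal(\sqrt{T\log T})$ and no enclosing set.
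\end{abstract}

\section{Introduction}

In online convex optimization (OCO)~\cite{Zinkevich}, a learner plays points $x_1,\dots,x_T$ and pays convex losses $f_t(x_t)$. It is judged by its regret
\[
\Reg(u)\defin\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u)
\]
against the points $u$ of a feasible set $\Xcal=\{g\le0\}$. Mahdavi, Jin and Yang~\cite{Mahdavi} proposed to dispense with projections onto $\Xcal$. Their learner evaluates the constraint and a subgradient at the point it plays, and only has to keep the violation $\sum_t g(x_t)$ small. They obtained regret $\Ocal(T^{1/2})$ with violation $\Ocal(T^{3/4})$. Jenatton, Huang and Archambeau~\cite{Jenatton} extended this pair to the curve
\begin{equation}\label{eq:curve}
\text{regret }\Ocal(T^{\max\{\beta,1-\beta\}}),\qquad\text{violation }\Ocal(T^{1-\beta/2}),\qquad\beta\in(0,1).
\end{equation}

Yuan and Lamperski~\cite{Yuan} obtained the same curve for the positive parts of the violations, and other work moved below it. The violation can be made bounded or zero under Slater-type conditions~\cite{YuNeely,Hutchinson}. It can also be reduced by solving, in each round, a convex program that involves $g$~\cite{Yi,Guo}. With first-order feedback and no such condition, Sinha and Vaze~\cite{Sinha} reached regret $\Ocal(\sqrt T)$ and violation $\Ocal(\sqrt T\log T)$; see also~\cite{YuLeeLee}. Their result allows time-varying constraints, for which they also gave an $\Omega(\sqrt T)$ lower bound.

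Each of these methods is handed a bounded set containing $\Xcal$. Jenatton et al.\ close their paper by asking how this set should be chosen, how it affects the bounds, and whether some penalty improves on their quadratic one. When projections onto $\Xcal$ are available, no enclosing set is needed: parameter-free methods have regret $\tilde\Ocal((1+\|u\|)\sqrt T)$ against all feasible $u$ at once~\cite{Streeter,McMahan,OrabonaPal,Cutkosky}. We show that the situation is very different with long-term constraints.

\medskip\noindent\textbf{Contributions:} We describe a regret guarantee by a function $\psi$ of the comparator, and determine the violation that $\psi$ costs (Theorem~\ref{thm:main}). The comparators against which a learner promises sublinear regret act as its enclosing set. It pays for them even when $\Xcal$ is a single point. Table~\ref{tab:rates} lists consequences, the first being that~\eqref{eq:curve} is the exact frontier for guarantees that are quadratic in an unknown radius. The lower bound holds for randomized learners and one fixed constraint. The upper bound uses a new penalty built from a Laplace distribution. This penalty also minimizes a Lipschitz convex function over the $\ell_1$ ball with $\Ocal(1/\eps)$ queries (Corollary~\ref{cor:offline}). That rate was recently obtained up to logarithmic factors in~\cite{Bullins}; see~\cite{Loginov} for related bounds through Gaussian width.

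Several ingredients come from earlier work. Frontiers of comparator-dependent guarantees were studied for other problems in~\cite{Koolen,Carmon}. Our regularizer for the losses is a coin-betting potential~\cite{McMahan,OrabonaPal}. The penalty combines the center-of-gravity method~\cite{Nemirovski}, run on log-concave densities as in~\cite{PaesLeme}, with the shifted-prior argument of PAC-Bayesian margin bounds~\cite{Langford}. Letting past violations pay for smaller steps is the mechanism behind~\cite{Sinha}. The lower bound builds on the hidden-sign functions of~\cite{Nemirovski,Braun}.

\section{Long-term Constraints without an Enclosing Set}

\subsection{Preliminaries}

Throughout, $\|\cdot\|$ is the Euclidean norm, $[a]_+\defin\max\{a,0\}$, and $T\ge5000$. An \emph{instance} consists of a dimension $d$ and convex $1$-Lipschitz functions $g,f_1,\dots,f_T$ on $\Real^d$ such that
\[
g(0)\le0,\qquad f_t\ge0,\qquad f_t(0)\le1,
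\]
together with a rule that selects subgradients. Logistic and hinge losses with features of norm at most one qualify. The set $\Xcal=\{g\le0\}$ may be unbounded or have empty interior.

The learner knows $T$ and $d$. In round $t$ it plays any $x_t\in\Real^d$, and then observes $f_t$, the value $g(x_t)$ and one subgradient $s_t\in\partial g(x_t)$. Our algorithm uses $f_t$ only through one subgradient $\ell_t\in\partial f_t(x_t)$.

We use two standard facts. The first is Gr\"unbaum's inequality~\cite[Lemma 5.12]{Lovasz}: under a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$. The second is the variational inequality
\begin{equation}\label{eq:dv}
\log\E_\pi e^{Y}\ge\E_qY-\KL(q\,\|\,\pi),
\end{equation}
valid for probability measures $\pi,q$ and $q$-integrable $Y$.

\subsection{Problem Statement}

We regard every $\Real^d$ as a subspace of the finitely supported sequences, with unit vectors $e_1,e_2,\dots$. A \emph{profile} is a function $\psi$ from these sequences to $(0,\infty]$, possibly depending on $T$, with three properties:
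\begin{itemize}
\item[\textbf{(A1)}] Its sublevel sets are convex, and invariant under permutations and sign changes of the coordinates.
\item[\textbf{(A2)}] $\psi(e_1)\le2\psi(0)\le T$.
\item[\textbf{(A3)}] $\psi(u)\ge\|u\|\sqrt{T\log(e+\|u\|\sqrt T/\psi(0))}$ whenever $\psi(u)\le T$.
\end{itemize}
Condition \textbf{A2} fixes the unit of length. Condition \textbf{A3} says that $\psi$ asks for no more than the classical rate for linear losses without constraints~\cite{Streeter,McMahan}. Together they give $\psi(0)\ge\sqrt T/2$, and \textbf{A1} gives $\psi\ge\psi(0)$.

We seek the least violation that a learner can guarantee in all dimensions while keeping $\Reg(u)=\Ocal(\psi(u))$ for all $u\in\Xcal$. The answer involves the function
\[
h(u)\defin\sum_i\min\{|u_i|,u_i^2\},\qquad\text{for which}\quad \lambda h(u)\le h(\lambda u)\le\lambda^2h(u)\quad(\lambda\ge1).
\]
Let $K_j\defin\{u:\psi(u)\le8^{-j}T\}$, and let $J\le\log_8T$ be the last index for which $K_j$ is nonempty. Define
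\[
H_j(\eps)\defin\sup_{u\in K_j}h(u/\eps),\qquad N(\eps)\defin\sum_{j=0}^JH_j(\eps).
\]
By \textbf{A2} we have $e_1\in K_0$, and by \textbf{A3} the set $K_j$ has radius at most $8^{-j}\sqrt T$. Hence $0<N(\eps)\le2T/\eps^2$. Moreover
\begin{equation}\label{eq:scaling}
\lambda N(\eps)\le N(\eps/\lambda)\le\lambda^2N(\eps)\qquad(\lambda\ge1),
\end{equation}
so $N$ decreases continuously from $\infty$ to $0$. We define the \emph{critical tolerance} $\eps_\star\le\sqrt2$ and the quantity $\Ical$ by
\[
N(\eps_\star)=T,\qquad \Ical\defin\int_0^\infty\min\{T,N(\eps)\}\,d\eps .
\]

\section{An Online Algorithm based on Log-concave Penalties}

The algorithm follows a regularized leader. It has one regularizer for the losses and one penalty for each of several tolerances.

For the losses, let
\[
\chi_t(\theta)\defin\max_{\|z\|\le1/2}\big\{\theta^\top z-(T+t)\|z\|^2\big\},\qquad W_t(\theta)\defin\psi(0)\,e^{\chi_t(\theta)-t/T},
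\]
and let $\Omega_t$ be the convex conjugate of $W_t$, for $0\le t\le T$.

For the constraint, fix a tolerance $\eps>0$. Let $\pi_\eps$ be the law of $(\eps/8)\xi$, where $\xi\in\Real^d$ has independent coordinates with density $e^{-|a|}/2$. Given a convex Lipschitz function $\phi\ge0$ and a number $\kappa>0$, define the penalty
\begin{equation}\label{eq:penalty}
\Lambda^\eps_{\phi,\kappa}(x)\defin\sup_{\theta\in\Real^d}\Big\{\theta^\top x-\kappa\log\E_{v\sim\pi_\eps}\exp\Big(\frac{\theta^\top v-\phi(v)}{\kappa}\Big)\Big\}.
\end{equation}
The function $\phi$ will record past violations. A \emph{cut at $x$} with normal $s$, where $\|s\|\le1$, is the function $b(v)=[1+s^\top(v-x)/\eps]_+$. If $g(x_t)>\eps$, the cut at $x_t$ with normal $s_t$ vanishes on $\Xcal$, by convexity of $g$.

Let $R\defin\sup_{u\in K_0}\|u\|$. This radius is computed from $\psi$, and the corresponding ball need not contain $\Xcal$. Put $\eps_k\defin2^{-k}R$, and let $m$ be the least $k\ge1$ with $\eps_k\le\eps_\star$. For $1\le k\le m$ and $P\ge0$, set
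\[
S\defin\sum_{i=1}^m\eps_iN(\eps_i),\qquad w_k\defin\frac{\eps_kN(\eps_k)}{S},\qquad
\kappa_k(P)\defin\inf_{u\in K_0\setminus\{0\}}\frac{w_k\psi(u)+P}{2^{10}\,h(u/\eps_k)}.
\]
Each function $\kappa_k$ is positive, finite and nondecreasing. The algorithm is the following.
\begin{itemize}
\item Initialize $\phi_k=0$ and $P_k=0$ for $k=1,\dots,m$.
\item For $t=1,\dots,T$:
\begin{itemize}
\item Play a minimizer $x_t$, over $\|x\|\le R$, of
\[
F_t(x)\defin\Omega_{t-1}(x)+\sum_{\tau<t}\ell_\tau^\top x+\sum_{k=1}^m\Lambda^{\eps_k}_{\phi_k,\kappa_k(P_k)}(x).
\]
\item For each $k$ with $g(x_t)>\eps_k$, let $b$ be the cut at $x_t$ with normal $s_t$ and tolerance $\eps_k$. Add $\kappa_k(P_k)\,b$ to $\phi_k$, and then add $\kappa_k(P_k)$ to $P_k$.
\end{itemize}
\end{itemize}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ such that the following holds for every profile $\psi$.
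\begin{itemize}
\item[(a)] On every instance, the algorithm above satisfies
\[
\Reg(u)\le5\psi(u)\quad\text{for all }u\in\Xcal,\qquad\sum_{t=1}^T[g(x_t)]_+\le C\,\Ical .
\]
\item[(b)] Suppose that a possibly randomized learner satisfies $\E\,\Reg(u)\le c\sup_{v\in\Xcal}\psi(v)$ on every instance and for all $u\in\Xcal$. Then there is an instance with $\Xcal=\{0\}$ on which
\[
\E\sum_{t=1}^Tg(x_t)\ge c\,T\eps_\star .
\]
\end{itemize}
The two quantities are related by $T\eps_\star\le\Ical\le(2+\log T)\,T\eps_\star$.
\end{theorem}

The regret assumption in (b) is weaker in form than the guarantee in (a). For a Euclidean profile it involves only the radius of $\Xcal$. Since the hard instance has radius zero, letting the violation bound depend on the radius does not help.

For $\ell_p$ profiles with $p>1$ the logarithmic gap disappears.

\begin{corollary}\label{cor:lp}
Suppose that the profile is a nondecreasing function of $\|u\|_p$, where $1\le p\le2$. Let $\rho_j$ be the $\ell_p$ radius of $K_j$, and let
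\[
V\defin T^{1-1/p}\Big(\sum_{j=0}^J\rho_j^p\Big)^{1/p}.
\]
Then $V/2\le T\eps_\star\le V$. If $p>1$, then also $\Ical\le\frac{p}{p-1}V$.
\end{corollary}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Enclosing set & Regret against $u$ & Optimal violation\\ \hline\hline
none & $T^\beta\|u\|^2+T^{\max\{\beta,1-\beta\}}$ & $T^{1-\beta/2}$\\
none & $(1+\|u\|^q)\sqrt T$,\quad $q>1$ & $T^{1/2+1/(2q)}$\\
none & $(1+\|u\|)\sqrt{T\log T}$ & $T/\sqrt{\log T}$\\
none & $(1+\|u\|_1)\sqrt{T\log T}$ & between $\sqrt{T/\log T}$ and $\sqrt{T\log T}$\\ \hline
unit $\ell_p$ ball, $1<p\le2$ & $\sqrt T$ & $T^{1-1/p}\log^{1/p}T$\\
unit $\ell_1$ ball & $\sqrt T$ & between $\log T$ and $\log^2T$
\end{tabular}
\caption{Dimension-free rates as $T\to\infty$, up to constant factors, for fixed $\beta\in(0,1)$, $p$ and $q$.}
\label{tab:rates}
\end{table}

Table~\ref{tab:rates} follows by substitution. For large $T$, each entry of the second column is a profile after multiplication by any sufficiently large constant. In the last two rows we set $\psi=\infty$ outside the ball. In the first four rows $\sum_j\rho_j^p$ is of order $\rho_0^p$, and in the last two it is of order $\log T$. These orders do not depend on the constant multiplier, so the lower bounds hold whatever the constant in the regret.

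The second row shows that no learner ignorant of the radius $r$ of $\Xcal$ can make both regret and violation $\mathrm{poly}(r)\sqrt T$. The fifth shows that even a known Euclidean ball does not allow both to be $\Ocal(\sqrt T)$.

\subsection{Analysis and Proofs}

We first collect the properties of $N$ that we need. They include the last claim of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:N}
We have $T\eps_\star\le\Ical\le(2+\log T)T\eps_\star$, as well as $(J+1)R\le\Ical$ and $S\le8\,\Ical$.
\end{lemma}
\begin{proof}
From $T=N(\eps_\star)\le(J+1)R^2/\eps_\star^2$ and $J+1\le T$ we get $\eps_\star\le R$. Since $h=1$ on the unit sphere, $h(u/\eps)\ge\|u\|/\eps$ when $\eps\le\|u\|$. Hence $N(\eps)\ge R/\eps$ for $\eps\le R$. This gives $R\le T\eps_\star$ and
\[
\Ical\ge\int_0^R\min\{T,R/\eps\}\,d\eps=R(1+\log T)\ge(J+1)R .
\]
The interval $[0,\eps_\star]$ contributes exactly $T\eps_\star$ to $\Ical$. For $\eps\ge\eps_\star$, inequality~\eqref{eq:scaling} gives $N(\eps)\le T\eps_\star/\eps$, so $[\eps_\star,R]$ contributes at most $T\eps_\star\log T$. For $\eps\ge R$ we have $N(\eps)=N(R)R^2/\eps^2$, so the remaining part is $RN(R)\le T\eps_\star$.

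Finally, $\eps_k\ge\eps_\star/2$ for $k\le m$, so $N(\eps_k)\le4T$. Thus $N(\eps_k)\le4\min\{T,N(\eps)\}$ for $\eps\in[\eps_k/2,\eps_k]$. Integrating over these intervals gives $S\le8\,\Ical$.
\end{proof}

The next lemma deals with the losses.

\begin{lemma}[The regularizer]\label{lem:reg}
The functions $\Omega_t$ are finite. They satisfy $\Omega_0\ge-\psi(0)$, $\Omega_T(0)\le0$, and $\Omega_T\le3\psi$ on $K_0$. If $\|\ell\|\le1$ and $\theta\in\partial\Omega_{t-1}(x)$, then for all $x'$,
\[
\Omega_t(x')+\ell^\top x'\ge\Omega_{t-1}(x)+\theta^\top(x'-x)+\ell^\top x .
\]
\end{lemma}
\begin{proof}
We have $\Omega_t\ge-W_t(0)\ge-\psi(0)$, and $\Omega_T(0)\le0$ because $W_T>0$. Also $W_t\ge W_T$, so $\Omega_t\le\Omega_T$. Let $u\ne0$ and $a\ge2\|u\|$. Taking $z=u/a$ in the definition of $\chi_T$ gives
\[
\Omega_T(u)\le\sup_{y\in\Real}\Big\{ay-\psi(0)e^{y-2T\|u\|^2/a^2-1}\Big\}=a\log\frac{a}{\psi(0)}+\frac{2T\|u\|^2}{a},
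\]
which proves finiteness. For $u\in K_0$ let $\lambda=\log(e+\|u\|\sqrt T/\psi(0))$, so that $1\le\lambda\le\log(e+T)\le T/4$. The choice $a=\|u\|\sqrt{T/\lambda}$ is therefore allowed. It gives $\Omega_T(u)\le3\|u\|\sqrt{T\lambda}\le3\psi(u)$, by \textbf{A3}.

For the last claim, let $z$ be the unique maximizer in $\chi_{t-1}(\theta)$. Then $x=\nabla W_{t-1}(\theta)=W_{t-1}(\theta)z$. Put $\alpha=\ell^\top z$, so that $|\alpha|\le\|z\|\le1/2$. For $\|z'\|\le1/2$ and $\delta=\|z'-z\|$, we have
\[
\theta^\top z'-(T+t-1)\|z'\|^2\le\chi_{t-1}(\theta)-T\delta^2,\qquad
-\ell^\top z'-\|z'\|^2\le-\alpha-\alpha^2+2\delta .
\]
The first inequality is strong concavity, and the second uses $\|\ell+2z\|\le2$. Adding them gives $\chi_t(\theta-\ell)\le\chi_{t-1}(\theta)-\alpha-\alpha^2+1/T$. Since $e^{-\alpha-\alpha^2}\le1-\alpha$ for $|\alpha|\le1/2$,
\[
W_t(\theta-\ell)\le(1-\alpha)W_{t-1}(\theta)=W_{t-1}(\theta)-\ell^\top x .
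\]
The claim follows from $\Omega_t(x')\ge(\theta-\ell)^\top x'-W_t(\theta-\ell)$ and $\Omega_{t-1}(x)=\theta^\top x-W_{t-1}(\theta)$.
\end{proof}

The key lemma says that a cut of weight $\kappa$ lifts the tangent plane of the penalty by $\kappa/4$, while it costs a feasible comparator only $\kappa/8$. Neither estimate involves the dimension.

\begin{lemma}[The penalty]\label{lem:pen}
The function $\Lambda^\eps_{\phi,\kappa}$ is convex, finite and nonnegative.
\begin{itemize}
\item[(i)] If $\theta\in\partial\Lambda^\eps_{\phi,\kappa}(x)$, $b$ is a cut at $x$, and $\kappa'\ge\kappa$, then for all $x'$,
\[
\Lambda^\eps_{\phi+\kappa b,\kappa'}(x')\ge\Lambda^\eps_{\phi,\kappa}(x)+\theta^\top(x'-x)+\kappa/4 .
\]
\item[(ii)] If $\phi$ is a nonnegative combination, of total weight $P$, of cuts that vanish at $u$, then
\[
\Lambda^\eps_{\phi,\kappa}(u)\le P/8+64\,\kappa\,h(u/\eps).
\]
\end{itemize}
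\end{lemma}
\begin{proof}
Convexity is clear, and taking $\theta=0$ in~\eqref{eq:penalty} shows nonnegativity. For any $u$, let $q$ be the translate of $\pi_\eps$ by $u$. A standard Laplace law shifted by $a$ has divergence $|a|+e^{-|a|}-1\le\min\{|a|,a^2\}$ from the unshifted one. Hence $\KL(q\,\|\,\pi_\eps)\le h(8u/\eps)\le64h(u/\eps)$. Since $q$ has mean $u$, inequality~\eqref{eq:dv} gives
\[
\Lambda^\eps_{\phi,\kappa}(u)\le\E_q\phi+64\,\kappa\,h(u/\eps)<\infty .
\]
If a cut $b$ with normal $s$ vanishes at $u$, then $b(u+v)\le[s^\top v]_+/\eps$. The variable $s^\top\xi$ is symmetric with variance at most $2$, so $\E_qb\le\frac18\E[s^\top\xi]_+\le\frac18$. This proves (ii).

For (i), write $Z(\theta)=\E_{\pi_\eps}\exp((\theta^\top v-\phi(v))/\kappa)$. The function $\kappa\log Z$ is convex, and lower semicontinuous by Fatou's lemma. So $\theta\in\partial\Lambda^\eps_{\phi,\kappa}(x)$ means that $\theta$ attains the supremum in~\eqref{eq:penalty} and that $x$ is a subgradient of $\kappa\log Z$ at $\theta$. Let $\nu$ be the probability measure proportional to $\exp((\theta^\top v-\phi(v))/\kappa)\,\pi_\eps(dv)$. It has a log-concave density, hence exponential tails. Therefore $Z$ is finite and differentiable near $\theta$, and $x$ is the mean of $\nu$.

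We have $b\ge0$ everywhere, and $b\ge1$ on a closed half-space containing $x$. Gr\"unbaum's inequality gives
\[
\E_\nu e^{-b}\le1-\frac1e\Big(1-\frac1e\Big)\le e^{-1/4}.
\]
By Jensen's inequality $\kappa\log\E e^{Y/\kappa}$ is nonincreasing in $\kappa$, so the penalty is nondecreasing in $\kappa$. Using the same $\theta$ in~\eqref{eq:penalty}, we conclude that
\[
\Lambda^\eps_{\phi+\kappa b,\kappa'}(x')\ge\Lambda^\eps_{\phi+\kappa b,\kappa}(x')\ge\theta^\top x'-\kappa\log Z(\theta)-\kappa\log\E_\nu e^{-b}
\ge\Lambda^\eps_{\phi,\kappa}(x)+\theta^\top(x'-x)+\frac\kappa4 .\qedhere
\]
\end{proof}

From now on $P_k$ denotes the value after round $T$, and $n_k$ is the number of rounds with $g(x_t)>\eps_k$.

\begin{lemma}[Number of cuts]\label{lem:count}
For each $k$, $\displaystyle n_k\le J+1+2^{14}N(\eps_k)\Big(1+\frac{P_k}{w_kT}\Big)$.
\end{lemma}
\begin{proof}
Write $w=w_k$ and $H_i=H_i(\eps_k)$. Let $0\le j\le J$, and suppose that $j=J$ or $P\ge8^{-j-1}wT$. We claim that
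\begin{equation}\label{eq:kappa}
\frac1{\kappa_k(P)}\le\frac{2^{13}}{wT}\sum_{i\le j}8^iH_i .
\end{equation}
Indeed, let $u\in K_0$, and let $i$ be the largest index with $u\in K_i$. Then $\psi(u)>8^{-i-1}T$. The ratio $h(u/\eps_k)/(w\psi(u)+P)$ is at most $8^{i+1}H_i/(wT)$ if $i\le j$. It is at most $H_j/P\le8^{j+1}H_j/(wT)$ if $i>j$. This proves~\eqref{eq:kappa}.

Classify the cuts by the value $P$ of the counter just before they are made. Split $[0,wT)$ into the intervals $[8^{-j-1}wT,8^{-j}wT)$ for $j<J$, and $[0,8^{-J}wT)$ for $j=J$. By~\eqref{eq:kappa}, interval $j$ accounts for at most $1+2^{13}\sum_{i\le j}8^{i-j}H_i$ cuts. The sum over $j$ is at most $J+1+2^{14}N(\eps_k)$. By~\eqref{eq:kappa} with $j=0$, each cut made at $P\ge wT$ raises the counter by at least $wT/(2^{13}H_0)$. There are at most $2^{13}H_0P_k/(wT)$ such cuts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
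Let $M_t$ be the minimum of $F_t$ over $\|x\|\le R$, for $t\le T+1$. All terms of $F_t$ are finite convex functions. They therefore have subgradients at $x_t$ whose sum $\theta$ satisfies $\theta^\top(x-x_t)\ge0$ on the ball. Apply Lemma~\ref{lem:reg} to the regularizer, Lemma~\ref{lem:pen}(i) to the penalties that receive a cut in round $t$, and the subgradient inequality to the other penalties. Adding the results gives
\[
M_{t+1}\ge M_t+\ell_t^\top x_t+\tfrac14\big(\text{total weight of the cuts made in round }t\big).
\]
Since $M_1\ge-\psi(0)$, we obtain $M_{T+1}\ge\sum_t\ell_t^\top x_t+\frac14\sum_kP_k-\psi(0)$.

Let $u\in\Xcal\cap K_0$. Every cut vanishes at $u$. Lemma~\ref{lem:pen}(ii) and the definition of $\kappa_k$ give
\[
M_{T+1}\le F_{T+1}(u)\le\Omega_T(u)+\sum_t\ell_t^\top u+\sum_k\Big(\frac{P_k}8+\frac{w_k\psi(u)+P_k}{16}\Big).
\]
Combining the two bounds, and using $\sum_kw_k=1$ and the convexity of the losses,
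\begin{equation}\label{eq:master}
\Reg(u)+\frac1{16}\sum_kP_k\le\psi(0)+\Omega_T(u)+\frac{\psi(u)}{16}\le5\psi(u).
\end{equation}
At $u=0$ the middle expression is at most $T$, and $\Reg(0)\ge-T$. Hence $\sum_kP_k\le32T$ and $\Reg(0)\le T$. For $u\notin K_0$ it follows that $\Reg(u)\le\Reg(0)+T\le2T\le2\psi(u)$. This proves the regret bound.

Since $g(x_t)\le\|x_t\|\le R$, we have $[g(x_t)]_+\le\eps_m+\sum_{k:\,g(x_t)>\eps_k}\eps_k$. Lemma~\ref{lem:count} and the identity $\eps_kN(\eps_k)=w_kS$ now give
\[
\sum_t[g(x_t)]_+\le T\eps_\star+\sum_k\eps_kn_k\le T\eps_\star+(J+1)R+2^{14}S\Big(1+\frac1T\sum_kP_k\Big).
\]
By Lemma~\ref{lem:N}, this is at most $C\,\Ical$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
Since $\min\{|a|,a^2\}\le|a|^p$, we have $H_j(\eps)\le(\rho_j/\eps)^p$. Vectors with entries in $\{0,\eps\}$ show that $H_j(\eps)\ge(\rho_j/\eps)^p-1$. Summing over $j$ and using $J+1\le T$,
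\[
T\Big(\frac{V}{T\eps}\Big)^p-T\le N(\eps)\le T\Big(\frac{V}{T\eps}\Big)^p .
\]
Taking $\eps=\eps_\star$ gives $V/2\le T\eps_\star\le V$. For $p>1$, inserting the upper bound in the definition of $\Ical$ gives $\Ical\le V+V/(p-1)$.
\end{proof}

\subsection{The Lower Bound}

We construct a constraint with feasible set $\{0\}$ that the learner cannot distinguish, quickly enough, from constraints whose feasible sets are long segments. The regret promise then forces the learner away from the origin. The segments come from the following lemma.

\begin{lemma}\label{lem:blocks}
If $n\ge1$ is an integer and $H_j(\eps)\ge4n$, there are unit vectors $a_1,\dots,a_n$ with disjoint supports such that $\eps\sum_i\omega_ia_i\in K_j$ for all signs $\omega_i$.
\end{lemma}
\begin{proof}
By \textbf{A1}, the set $K_j$ is closed under sign changes and under shrinking coordinates. It thus suffices to find a point of $K_j$ with $n$ disjoint groups of coordinates, each of norm at least $\eps$. Choose $u\in K_j$ with $h(u/\eps)>4n-1$.

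Suppose first that the coordinates with $|u_i|\le\eps$ contribute more than $2n-1$ to $h(u/\eps)$. Collect them greedily into groups of squared norm in $[\eps^2,2\eps^2)$. Less than $\eps^2$ is left over, so there are at least $n$ groups.

Otherwise the coordinates with $|u_i|>\eps$ form a vector $u'\in K_j$ with $\|u'\|_1\ge n\eps$. The integer $n'=\lfloor\|u'\|_1/\eps\rfloor$ is at least $n$, and at least the size of the support of $u'$. Make the entries of $u'$ nonnegative, and average over the permutations of a set of $n'$ coordinates containing that support. The result lies in $K_j$ and has $n'$ entries that are at least $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We take $c=1/14000$, and write $\eps=\eps_\star$ and $H_j=H_j(\eps)$, so that $\sum_jH_j=T$.

\emph{Phases.} Let $T_j=\lfloor H_j/160\rfloor$ and $L_j=8^{-j}T/1000$. Call $j$ \emph{active} if $T_j\ge2L_j$. Since $T\ge5000$, we have $\sum_jT_j\ge T/160-(J+1)\ge T/200$. The inactive indices contribute at most $2\sum_jL_j\le T/400$ to this sum. Hence
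\begin{equation}\label{eq:active}
\sum_{j\text{ active}}T_j\ge T/400 .
\end{equation}
Each active $j$ receives a phase of $T_j$ consecutive rounds, in \emph{decreasing} order of $j$. The rounds after the last phase have zero loss.

\emph{The constraint.} For each active $j$, create $\lceil T/T_j\rceil$ \emph{blocks} of level $j$. A block consists of one coordinate, denoted $y$, together with a copy of the $40T_j$ vectors $a_i$ given by Lemma~\ref{lem:blocks}. All these objects, in all blocks, have disjoint supports. Each $a_i$ receives an independent uniform sign $\omega_i$. Let $g$ be one half of the maximum of the following convex functions:
\begin{itemize}
\item the \emph{sign pieces} $|a_i^\top x-\eps\omega_iy|$, where $y$ is the distinguished coordinate of $x$ in the block of $a_i$;
\item the distance from $x$ to the span of all the $a_i$ and all the distinguished coordinates;
\item one \emph{closing piece} $\eps|y|$ for each block.
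\end{itemize}
Since $\eps^2\le2$, the function $g$ is $1$-Lipschitz. It is nonnegative and vanishes only at $0$. Fix an order of the pieces, with the sign pieces first. The subgradient returned is one half of the minimum-norm subgradient of the first piece attaining the maximum.

\emph{The losses.} For each active $j$, select one block of level $j$, uniformly and independently of everything else. During phase $j$ the loss is
\[
f_t(x)=\frac{L_j}{T_j}\,[1-2y]_+ ,
\]
where $y$ belongs to the selected block. Since $T_j\ge2L_j$, this defines a valid random instance, which we call the \emph{closed} instance.

\emph{What the learner finds out.} Run the learner on the closed instance, and expose the signs as follows. After $x_t$ is played, list the unexposed sign pieces in decreasing order of the upper bound $|a_i^\top x_t|+\eps|y|$ on their value, breaking ties by the fixed order. Expose their signs one at a time, until some piece attains its upper bound or the list ends.

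No piece that remains unexposed can be the first maximizer. The feedback is therefore determined by the exposed signs, and the other signs stay independent and uniform given the history. Each exposure stops the procedure with conditional probability at least $1/2$. So at most two signs are exposed per round in expectation.

Fix an active $j$. Its selected block is independent of all that happens before phase $j$. The expected number of its signs exposed before that phase is thus at most $2T/\lceil T/T_j\rceil\le2T_j$. At most $2T_j$ more are exposed during the phase, in expectation. Let $E_j$ be the event that one of its $40T_j$ signs is still unexposed at the end of phase $j$. By Markov's inequality, $E_j$ has probability at least $9/10$. On $E_j$, in every round up to the end of phase $j$, the procedure stopped at a sign piece whose value was at least the upper bound of that unexposed piece. This value was therefore at least that of the closing piece of the selected block.

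\emph{The open instance.} Make two changes to the closed instance. Replace the closing piece of the selected block of level $j$ by $\eps(|y|-1/2)$, and set all losses after phase $j$ to zero. Run the learner on this \emph{open} instance with the same internal randomness. On $E_j$ the modified piece is never the first maximizer up to the end of phase $j$. By induction on $t$, the two runs coincide until then.

The feasible set of the open instance is the segment $[-u,u]$, where
\[
u=\frac12\Big(e_y+\eps\sum_i\omega_ia_i\Big).
\]
Here $e_y$ is the unit vector of the distinguished coordinate of the selected block, and the sum runs over that block. Since $K_j$ is nonempty, $\psi(0)\le8^{-j}T$. Conditions \textbf{A1} and \textbf{A2} then bound $\psi$ on the segment by $2\cdot8^{-j}T=2000L_j$. The learner's promise gives $\E\,\Reg(u)\le L_j/7$ on the open instance.

The point $u$ has zero loss in phase $j$. Its loss in earlier phases is at most $\sum_{i>j}L_i\le L_j/7$. Losses are nonnegative, so the learner's expected loss in phase $j$ of the open instance is at most $2L_j/7$. Each round with $y<1/8$ costs more than $3L_j/(4T_j)$. The expected number of such rounds in the phase is therefore at most $8T_j/21$.

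\emph{Conclusion.} On the closed instance, the expected number of rounds of phase $j$ with $y\ge1/8$ is at least
\[
\Big(1-\frac8{21}-\frac1{10}\Big)T_j\ge\frac{T_j}2 .
\]
In each of them the closing piece gives $g(x_t)\ge\eps/16$. By~\eqref{eq:active} there are at least $T/800$ such rounds in expectation over all phases. Since $g\ge0$, we obtain $\E\sum_tg(x_t)\ge T\eps/12800$. Some fixed choice of the signs and of the selected blocks achieves this bound.
\end{proof}

\section{Two Special Cases}

\subsection{The Quadratic Penalty}

The first row of Table~\ref{tab:rates} is attained by a method that takes linear time per round. Let $\gamma_t=[g(x_t)]_+$, $\eta=T^{-\beta}$, $x_1=0$, and
\[
x_{t+1}=x_t-\eta\ell_t-\tfrac12\gamma_ts_t .
\]
This is a gradient step on $f_t+\frac1{4\eta}[g]_+^2$. It uses the penalty of~\cite{Mahdavi,Jenatton} in the manner of~\cite{Yuan}, with the projection removed. For $u\in\Xcal$ we have $\gamma_ts_t^\top(x_t-u)\ge\gamma_t^2$, and so
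\[
\|x_{t+1}-u\|^2\le\|x_t-u\|^2-2\eta\,\ell_t^\top(x_t-u)-\tfrac12\gamma_t^2+2\eta^2 .
\]
Summing over $t$ gives
\[
\Reg(u)+\frac1{4\eta}\sum_t\gamma_t^2\le\frac12T^\beta\|u\|^2+T^{1-\beta}.
\]
Taking $u=0$ yields $\sum_t\gamma_t^2\le8T^{1-\beta}$, and hence $\sum_t\gamma_t\le\sqrt8\,T^{1-\beta/2}$.

\subsection{Offline Minimization}

Without losses, Lemma~\ref{lem:pen} gives a center-of-gravity method whose complexity depends only on the solution.

\begin{corollary}\label{cor:offline}
Given $\eps>0$ and a compact convex set $\mathcal{C}\subset\Real^d$, there is a deterministic first-order method with the following property. If $f$ is convex and $1$-Lipschitz on $\Real^d$ and $u$ minimizes $f$ over $\mathcal C$, then the method queries a point $x\in\mathcal{C}$ with $f(x)\le f(u)+\eps$ within $1+512\,h(u/\eps)$ queries.
\end{corollary}
\begin{proof}
Start from $\phi=0$. Query a minimizer $x_t$ of $\Lambda^\eps_{\phi,1}$ over $\mathcal{C}$, and add to $\phi$ the cut at $x_t$ whose normal is the returned subgradient. If the first $n$ queries all have $f(x_t)>f(u)+\eps$, then all $n$ cuts vanish at $u$. By Lemma~\ref{lem:pen}(i), each cut raises the minimum of the penalty over $\mathcal C$ by at least $1/4$. Lemma~\ref{lem:pen}(ii) then gives $n/4\le n/8+64h(u/\eps)$.
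\end{proof}

The number of queries is $\Ocal(1+\|u\|_p^p/\eps^p)$ for all $p\in[1,2]$ at once. On the unit $\ell_p$ ball this matches the classical high-dimensional lower bound $\Omega(\eps^{-p})$, obtained from the functions $\max_i\pm x_i$~\cite{Nemirovski}, with no logarithmic loss.

\section{Discussion}

\paragraph{Choosing the enclosing set.}
Among symmetric sets $\mathcal{B}$, the violation is governed by $\sup_{u\in\mathcal{B}}h(u/\eps)$, and the radius alone says little about it. The unit $\ell_1$ and $\ell_2$ balls have the same radius, yet at regret $\Ocal(\sqrt T)$ their optimal violations are $\Ocal(\log^2T)$ and $\Theta(\sqrt{T\log T})$. This suggests an $\ell_1$ ball for constraints such as the elastic net in~\cite{Jenatton}. When no enclosing set is known, the fourth row of Table~\ref{tab:rates} keeps both quantities near $\sqrt T$, at the price of measuring the comparator in $\ell_1$.

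\paragraph{Choosing the penalty.}
No penalty, and no learner of any other kind, improves the order of the violation of the quadratic penalty while keeping its regret against all comparators. This includes the branch $\beta<1/2$ of~\eqref{eq:curve}. That branch looks dominated when a ball is known, but it buys smaller regret against distant points. The improvement in~\cite{Sinha} is possible because nothing is promised outside the enclosing set.

\paragraph{What remains open?}
For profiles close to $\ell_1$, our bounds on the cumulative violation differ by a factor $\log T$. The lower bound needs a large dimension. For $\ell_p$ profiles, $d=\Ocal(T\log T)$ suffices, because the $a_i$ can be coordinate vectors. We have not determined the frontier in fixed dimension, under a fixed Slater margin, or when the starting point is infeasible. Finally, the general algorithm knows $T$ and integrates log-concave densities. We have counted its constraint queries and have not analyzed its running time.

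\end{document}
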